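# Functional Acceleration of Policy Mirror Descent: A Sharp Threshold and a Classification of Momentum Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when momentum in the dual policy space accelerates Policy Mirror Descent (PMD). With a constant step size and momentum coefficient $t/(t+\nu)$, $\nu>1$, both Nesterov's method and the heavy ball have a dimension-free $O(1/T^2)$ rate **if and only if** $\nu>(1+\gamma)/(1-\gamma)$, where $\gamma$ is the discount factor. The upper bound holds for the last iterate, for every mirror map and step size, without restarts, and critic errors do not accumulate. Below the threshold we prove the rate $T^{-(\nu+1)(1-\gamma)}$, whose exponent is tight to first order as $\gamma\to1$. We also classify the stationary linear momentum rules that converge on every Markov decision process: they are exactly those that push the iterate away from each earlier iterate with a nonnegative weight. The momentum update of Chelu and Precup is not one of them. For softmax policies, its largest safe constant step size is of order $1-\gamma$.

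## 1 Introduction

PMD improves a policy by taking a mirror step along its action values in every state. Although the objective is not concave, PMD converges at a dimension-free $O(1/T)$ rate for every constant step size (Agarwal et al., 2021; Xiao, 2022). The analysis rests on the fact that each policy is at least as good as its predecessor.

**Motivation.** Chelu and Precup (2024) proposed *functional acceleration*, which applies momentum to the dual representation of the policy instead of its parameters. They analyzed two updates that look ahead with a model. For their practical update, PMD(+mom), they gave experiments and left convergence open. The difficulty is that momentum mixes in outdated action values, so the usual policy improvement argument no longer applies.

**In this work,** we identify the form of policy improvement that survives. Under a sign condition on the momentum coefficients, each policy is at least as good as a weighted average of its predecessors. This gives convergence. Acceleration requires in addition that the delay introduced by momentum be small relative to the contraction provided by discounting.

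**Contributions.**

- We prove a policy improvement theorem for a class of momentum rules that includes those of Polyak and Nesterov (Thm. 4.1).
- We prove a global accelerated rate, allowing inexact critics, and find the exact damping threshold for it (Thms. 4.2 and 5.1).
- We show that the sign condition is necessary for a stationary rule to converge on all instances (Thm. 5.2).
- We determine, up to a constant factor, the largest safe constant step size of softmax PMD(+mom) (Thm. 5.3).

**Outline.** Secs. 2 and 3 give context and notation. Sec. 4 contains the positive results and Sec. 5 establishes their limits. All proofs are in Appendix B.

## 2 Related Work

**Accelerated optimization.** The methods we study are those of Polyak (1964) and Nesterov (1983). For convex objectives, the critical damping of Nesterov's method is $\nu=3$ (Su et al., 2016; Attouch et al., 2019), and accelerated methods accumulate oracle errors (Devolder et al., 2014). Periodic orbits have been used to disprove convergence of the heavy ball (Lessard et al., 2016; Goujaud et al., 2023). From the latter work we borrow the strategy of prescribing an orbit and then building an instance around it. Our sign condition is a discrete version of the positive maximum principle for Markov generators (Courrège, 1965).

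**Momentum in policy optimization.** The closest result is by Chen et al. (2024). They obtain an $\tilde O(1/T^2)$ rate for softmax policy gradient with parameter-level Nesterov momentum, using small steps, a restart test, and eventual entry into a nearly concave region. Our rate needs none of these. Wang et al. (2026) prove a benefit of momentum for natural policy gradient in regularized bandits, where errors do not pass between states. Vieillard et al. (2020) add momentum to value iteration.

**PMD.** Our potential-function argument extends the analyses of Agarwal et al. (2021) and Xiao (2022). Barua and Khodadadian (2026) show that the constant-step $1/T$ rate is tight in finite-horizon problems. Growing step sizes give linear rates (Xiao, 2022; Johnson et al., 2023), which lookahead improves (Protopapas and Barakat, 2024). Chain instances like those in Appendix B.3 also appear in Johnson et al. (2023).

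**Limitations & Future Work.** We compare methods at a fixed step size, and do not improve on the $\gamma^T$ rate of policy iteration. For fixed $\gamma$ below the threshold, the exact exponent remains open. Our periodic orbits start from a chosen history, and we do not claim that they are attracting. They do not cover the adaptive step sizes used in the experiments of Chelu and Precup. Approximation errors are measured in the sup norm.

## 3 Background & Preliminaries

**RL.** We consider a finite Markov decision process (MDP) with kernel $P$, rewards in $[0,1]$, discount $\gamma\in(0,1)$, and horizon $H=1/(1-\gamma)$. Let $\mathcal T_\pi V=r_\pi+\gamma P_\pi V$, and let $\pi^*$ be an optimal policy with value $V^*$. The iterate $\pi_t$ has value functions $V_t,Q_t$ and error $e_t=V^*-V_t\ge0$. Inner products are taken over actions, separately in each state, so $\langle\pi,Q_t\rangle=\mathcal T_\pi V_t$. Vector inequalities are statewise, and $\|\cdot\|$ is the sup norm.

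**Mirror maps.** A mirror map $h$ is a continuous, strictly convex function on the action simplex. Put $h^*(f)=\max_\pi\{\langle\pi,f\rangle-h(\pi)\}$. A dual iterate $f_t$ represents the policy $\pi_t(s)=\nabla h^*(f_t(s))$. Adding an action-independent term to $f_t$ does not change the policy. Define

$$D_0=\max_s\big\{h^*(f_0(s))+h(\pi^*(s))-\langle\pi^*(s),f_0(s)\rangle\big\}.$$

The negative entropy gives softmax policies, and then $D_0\le\log|\mathcal A|$ when $f_0=0$.

**Momentum rules.** The critic supplies $\widehat Q_t$ with $\|\widehat Q_t-Q_t\|\le\delta_t$. PMD in dual form is $f_{t+1}=f_t+\eta\widehat Q_t$. A *linear rule* is any update

$$f_{t+1}-f_t=\sum_{i\le t}c_{t,i}\widehat Q_i,\qquad c_{t,t}>0,$$

with prescribed scalar coefficients. Its effective step, cumulative weights and total weight are

$$\alpha_t=\sum_{i\le t}c_{t,i},\qquad K_{T,i}=\sum_{t=i}^{T-1}c_{t,i},\qquad S_T=\sum_{t<T}\alpha_t=\sum_{i<T}K_{T,i}.$$

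Thus $f_T=f_0+\sum_iK_{T,i}\widehat Q_i$, where $K_{T,i}=0$ for $i\ge T$.

## 4 Functional Acceleration with Repulsive Momentum

**A normal form.** Past critics can be recovered linearly from past increments. Every linear rule therefore has a unique expression

$$f_{t+1}=f_t+c_{t,t}\widehat Q_t+\sum_{i<t}b_{t,i}(f_t-f_i).\tag{1}$$

We call the rule **repulsive** if every $b_{t,i}\ge0$. Such a rule has $c_{t,i}\ge0$, so the *lifetime weight* $w_i=\lim_TK_{T,i}\in(0,\infty]$ of the $i$-th critic exists. Write $\bar\delta_T=\sum_iK_{T,i}\delta_i/S_T$.

**Theorem 4.1 (Policy improvement with momentum).** *Every repulsive rule satisfies the following, for every MDP and mirror map.*

*(a) For all $T\ge1$,*

$$V_T\ge\frac1{S_T}\sum_{i<T}K_{T,i}V_i-2H\bar\delta_T.$$

*(b) If $\delta_t\to0$ and $K_{T,i}/S_T\to0$ for each $i$, then $V_T\to V^*$.*

*(c) Let $0<\rho<1/\gamma$ and suppose $w_0<\infty$. With $B=w_0\|e_0\|+H\sum_{t\ge1}(w_t-\rho\alpha_{t-1})_+$,*

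$$\|e_T\|\le\frac{B+\rho D_0}{(1-\gamma\rho)S_T}+2H\Big(1+\frac{\rho}{1-\gamma\rho}\Big)\bar\delta_T .$$

(Proof in Appendix B.1.)

For constant step size, put $R_0=\|e_0\|+D_0/\eta$. Taking $\rho=1$ in (c) recovers the bound $HR_0/T$ for exact PMD.

**Acceleration.** Fix $\eta>0$ and a damping parameter $\nu>1$. Consider

$$f_{t+1}=f_t+\eta\widehat Q_t+\beta_t(f_t-f_{t-1})+\kappa\beta_t\eta(\widehat Q_t-\widehat Q_{t-1}),\qquad\beta_t=\frac{t}{t+\nu}.\tag{2}$$

This is the heavy ball for $\kappa=0$ and Nesterov's method for $\kappa=1$. Each uses one policy evaluation per iteration. Set

$$p=(\nu+1)(1-\gamma),\qquad\text{so that}\qquad p>2\iff\nu>\frac{1+\gamma}{1-\gamma}.$$

**Theorem 4.2 (Functional acceleration).** *Both methods (2) are repulsive. For every MDP, mirror map, $\eta>0$ and $T\ge1$, the following hold.*

*(a) If $p>2$ and $\delta_t\le\delta$ for all $t$, then*

$$\|V^*-V_T\|\le\frac{2(\nu+1)^2}{p-2}\,\frac{R_0}{T^2}+2H\Big(1+\frac{\nu+1}{p-2}\Big)\delta.$$

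*In particular, $\nu=4H-1$ gives*

$$\|V^*-V_T\|\le\Big(\frac{4H}{T}\Big)^2R_0+6H^2\delta.\tag{3}$$

*(b) If $p<2$ and the critic is exact, then $\|V^*-V_T\|\le CR_0T^{-p}$, where $C$ depends only on $\nu$ and $\gamma$. For $p=2$, the same holds with an extra factor $\log(1+T)$.*

(Proof in Appendix B.2.)

With an exact critic, momentum thus reduces the iteration bound from $HR_0/\epsilon$ to $4H\sqrt{R_0/\epsilon}$. With an inexact critic, the error floor in (3) is independent of $T$ and has the same order as that of inexact PMD (Johnson et al., 2023).

### 4.1 Approximate Acceleration for Parametric Policies

Nesterov's version of (2) can be written as

$$y_{t+1}=f_t+\eta\widehat Q_t,\qquad f_{t+1}=y_{t+1}+\beta_t(y_{t+1}-y_t),\qquad y_0=f_0.$$

Suppose $y_{t+1}$ is instead fitted to its target within any function class, with sup-norm error at most $\zeta$. The fitting error can be absorbed into $\widehat Q_t$. Hence (3) holds with $\delta$ replaced by $\delta+\zeta/\eta$, and only two fitted functions are needed to represent the policy.

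## 5 Worst-Case Studies

Throughout this section the critic is exact.

### 5.1 How Much Damping Is Necessary?

**Theorem 5.1 (Sharpness).** *Consider either method (2) with the negative entropy.*

*(a) Let $1<\nu\le(1+\gamma)/(1-\gamma)$. Fix any $\eta>0$ and start from the uniform policy. Then*

$$T^2\sup\|V^*-V_T\|\longrightarrow\infty,$$

*where the supremum is over deterministic two-action MDPs with discount $\gamma$.*

*(b) Fix $\nu>1$ and $\varepsilon>0$. For all $\gamma$ sufficiently close to $1$, Theorem 4.2(b) becomes false, for every $C$, if $T^{-p}$ is replaced by $T^{-(1+\varepsilon)p}$.*

(Proofs in Appendices B.3 and B.4.)

**Implications.** Under (2), a critic's lifetime weight exceeds the current effective step by a factor tending to $\rho=(\nu+1)/(\nu-1)$. Accumulated error can therefore pass from a state to its predecessor with gain $\gamma\rho$, and the threshold is exactly $\gamma\rho=1$. The textbook choice $\nu=3$ has a dimension-free $O(1/T^2)$ rate only when $\gamma<1/2$. At $\gamma=0.99$, one needs $\nu>199$.

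### 5.2 Which Momentum Rules Converge?

A *stationary rule* is a recursion

$$\sum_jM_j(f_{t+1-j}-f_{t-j})=\eta\sum_jN_jQ_{t-j},\tag{4}$$

where $M(x)=\sum_j M_jx^j$ and $N(x)=\sum_j N_jx^j$ are coprime real polynomials. Write $c(x)=N(x)/M(x)=\sum_jc_jx^j$ and $k_j=c_0+\dots+c_{j-1}$. We make two standing assumptions:

- Momentum decays: $M$ has no zero in the closed unit disc.
- Effective steps are positive: $\inf_{j\ge1}k_j>0$.

A run may start from any finite history of dual iterates. If it starts *at rest*, meaning that increments and critics with negative index are set to zero, then (4) is the linear rule $c_{t,i}=\eta c_{t-i}$. Expand

$$c_0/c(x)=1-\sum_{j\ge1}a_jx^j.$$

Comparison with (1) gives $\sum_{i\le l}b_{t,i}=a_{t-l}$ for $l<t$. So the rule is repulsive exactly when

$$a_1\ge a_2\ge\dots\ge0.\tag{5}$$

**Theorem 5.2 (Classification).** *Fix a stationary rule.*

*(a) If (5) holds, then $V_t\to V^*$ for every MDP, mirror map, step size and initial history.*

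*(b) If (5) fails, then for every mirror map on three actions there are $n_0$, $\gamma_1<1$ and $C$ with the following property. For all $\gamma\ge\gamma_1$ and $\eta\ge C(1-\gamma)$, some MDP with $n_0$ states and three actions has a run whose values are periodic and nonconstant.*

(Proof in Appendix B.5.)

**Implications.** For $0\le\beta<1$ and $\omega\ge0$, consider

$$f_{t+1}=f_t+\eta Q_t+\beta(f_t-f_{t-1})+\omega\eta(Q_t-Q_{t-1}).$$

With $\lambda=\omega/(1+\omega)$, we have $a_j=(\beta-\lambda)\lambda^{j-1}$. Condition (5) becomes $\beta\ge\omega/(1+\omega)$. It holds for the heavy ball ($\omega=0$) and for Nesterov's method ($\omega=\beta$). It fails for constant-step PMD(+mom), which has $\beta=0$ and $\omega=1$.

### 5.3 What Step Size Does PMD(+mom) Tolerate?

**Theorem 5.3 (Convergence of PMD(+mom)).** *Run $f_{t+1}=f_t+\eta(2Q_t-Q_{t-1})$ with the negative entropy and $\eta\le(1-\gamma)/200$. For every MDP and initial history,*

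$$\sum_{t\ge0}(V^*-V_t)\le HD_0/\eta+39H^3.$$

*In particular, $V_t\to V^*$.*

(Proof in Appendix B.6.)

By Theorem 5.2(b), this restriction on $\eta$ is optimal up to an absolute constant as $\gamma\to1$.

## 6 Closing

Functional momentum squares the convergence rate of constant-step PMD, provided it is damped on the scale of the horizon. Its convergence is governed by the signs of its coefficients in normal form. Momentum built from differences of iterates has the required signs, whereas extrapolation of the critic alone does not and needs a horizon-dependent step size. A natural next question is whether the same threshold holds for sampled, on-policy critics.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan (2021). On the theory of policy gradient methods. *JMLR* 22.
- H. Attouch, Z. Chbani, H. Riahi (2019). Rate of convergence of the Nesterov accelerated gradient method in the subcritical case α ≤ 3. *ESAIM: COCV* 25.
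- A. Barua, S. Khodadadian (2026). Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628.
- V. Chelu, D. Precup (2024). Functional acceleration for policy mirror descent. arXiv:2407.16602.
- Y.-J. Chen, N.-C. Huang, C.-P. Lee, P.-C. Hsieh (2024). Accelerated policy gradient: On the convergence rates of the Nesterov momentum for reinforcement learning. *ICML*.
- P. Courrège (1965). Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. *Séminaire Brelot–Choquet–Deny* 10.
- O. Devolder, F. Glineur, Y. Nesterov (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146.
- B. Goujaud, A. Taylor, A. Dieuleveut (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
- E. Johnson, C. Pike-Burke, P. Rebeschini (2023). Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*.
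- L. Lessard, B. Recht, A. Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26.
- Y. Nesterov (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27.
- B. Polyak (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4.
- K. Protopapas, A. Barakat (2024). Policy mirror descent with lookahead. *NeurIPS*.
- W. Su, S. Boyd, E. Candès (2016). A differential equation for modeling Nesterov's accelerated gradient method. *JMLR* 17.
- N. Vieillard, B. Scherrer, O. Pietquin, M. Geist (2020). Momentum in reinforcement learning. *AISTATS*.
- K. Wang, Z. Shan, L. Wang, Y. Ye, H. Zhong (2026). When does momentum help in reinforcement learning with verifiable rewards? arXiv:2610.20413.
- L. Xiao (2022). On the convergence rates of policy gradient methods. *JMLR* 23.

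## A Notation

The following quantities are used throughout the proofs. Other auxiliary symbols are local to their subsection.

| Symbol | Definition | Meaning |
|---|---|---|
| $x_t(s)$ | $h^*(f_t(s))$ | dual potential |
| $U_T$ | $\sum_{i<T}K_{T,i}e_i$ | errors weighted as in the dual iterate |
| $\Psi_T$ | $\sum_{t=1}^T\alpha_{t-1}e_t$ | errors weighted by the effective steps |

## B Proofs and Derivations

Convexity of $h^*$ and the Fenchel–Young inequality give, for all $i,t$,

$$x_t-x_i\le\langle\pi_t,f_t-f_i\rangle,\qquad x_t-x_0\ge\langle\pi^*,f_t-f_0\rangle-D_0.\tag{6}$$

### B.1 Proof of Theorem 4.1

**A comparison principle.** Any real sequence satisfying $z_{t+1}-z_t\ge\sum_{i<t}b_{t,i}(z_t-z_i)$ for all $t$ is nondecreasing, by induction. Applied to the output of the rule on nonnegative inputs, this shows that $c_{t,i}\ge0$.

By (1) and the first inequality in (6),

$$x_{t+1}-x_t\ge\langle\pi_t,f_{t+1}-f_t\rangle\ge c_{t,t}(V_t-\delta_t)+\sum_{i<t}b_{t,i}(x_t-x_i).$$

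Subtract from $x_t$ the output of the rule on the inputs $V_t-\delta_t$. The difference is nondecreasing, so

$$x_{t+1}-x_t\ge\sum_{i\le t}c_{t,i}(V_i-\delta_i).\tag{7}$$

**Improvement.** Fix $l<t$. Let $W$ and $d$ be the averages of $V_i$ and $\delta_i$ under the probability weights $(K_{t,i}-K_{l,i})/(S_t-S_l)$. Summing (7) and using (6),

$$W-d\le\frac{x_t-x_l}{S_t-S_l}\le\mathcal T_{\pi_t}W+d.$$

Therefore

$$V_t-W=(I-\gamma P_{\pi_t})^{-1}(\mathcal T_{\pi_t}W-W)\ge-2Hd.$$

The case $l=0$ proves (a). Applying $\mathcal T_{\pi_t}$ gives $\mathcal T_{\pi_t}W\le V_t+2\gamma Hd$, and hence

$$x_t-x_l\le(S_t-S_l)\big(V_t+(2H-1)d\big).\tag{8}$$

**Convergence.** The second inequality in (6) gives

$$x_T-x_0\ge S_TV^*-\gamma P_{\pi^*}U_T-D_0-S_T\bar\delta_T.$$

Combine this with (8), first on the single interval $[0,T]$ and then summed over unit intervals. We obtain

$$\max\{S_Te_T,\ \Psi_T\}\le\gamma P_{\pi^*}U_T+D_0+2HS_T\bar\delta_T.\tag{9}$$

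Under the assumptions of (b), $S_T\to\infty$ because $K_{T,0}\ge c_{0,0}$. Also $\bar\delta_T\to0$ and $\limsup\|U_T\|/S_T\le\limsup\|e_T\|$. So (9) gives $\limsup\|e_T\|\le\gamma\limsup\|e_T\|$, which proves (b).

For (c), $K_{T,t}\le w_t$ implies $U_T\le B+\rho\Psi_T$. By (9),

$$(1-\gamma\rho)\|U_T\|\le B+\rho D_0+2\rho HS_T\bar\delta_T.$$

Part (a) states that $e_T\le U_T/S_T+2H\bar\delta_T$, and (c) follows. ∎

### B.2 Proof of Theorem 4.2

**The methods are repulsive.** This is immediate for $\kappa=0$. For $\kappa=1$, put $d_t=f_{t+1}-f_t$ and $v_t=d_t-\eta\widehat Q_t$. Then (2) reads $v_t=\beta_t(v_{t-1}+\eta\widehat Q_t)$, which gives

$$d_t=(1+\beta_t)\eta\widehat Q_t+\beta_tv_{t-1},\qquad v_t=\frac{\beta_t}{1+\beta_t}(v_{t-1}+d_t).$$

Thus $v_{t-1}$ is a combination of $d_0,\dots,d_{t-1}$ with nonnegative, nondecreasing coefficients. By summation by parts, it is a nonnegative combination of the differences $f_t-f_i$.

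**The weights.** Let $\rho=(\nu+1)/(\nu-1)$ and $\Lambda_t=\prod_{j=1}^t(1+(\nu-1)/j)$, with $\Lambda_{-1}=0$. Solving $\alpha_t=\beta_t\alpha_{t-1}+\eta$ gives

$$\alpha_t=\eta\,\frac{t+\nu+1}{\nu+1},\qquad S_T=\eta\,\frac{T(T+2\nu+1)}{2(\nu+1)}.$$

For the heavy ball,

$$c_{t,i}=\eta\prod_{j=i+1}^t\beta_j=\eta\,\frac{i+\nu}{\nu-1}\Big(\frac{\Lambda_i}{\Lambda_t}-\frac{\Lambda_i}{\Lambda_{t+1}}\Big).$$

For Nesterov's method, $c_{t,i}=\eta\mathbf 1_{t=i}+\eta\prod_{j=i}^t\beta_j$. In both cases, summation gives

$$K_{T,i}=\eta\,\frac{i-\kappa+\nu}{\nu-1}\Big(1-\frac{\Lambda_{i-\kappa}}{\Lambda_T}\Big),\qquad0\le i<T.\tag{10}$$

Consequently $w_0\le\rho\eta$, $w_t\le\rho\alpha_{t-1}$ for $t\ge1$, and $w_t/\alpha_t\to\rho$.

**Part (a).** Apply Theorem 4.1(c), using $B\le\rho\eta\|e_0\|$ and $\rho/(1-\gamma\rho)=(\nu+1)/(p-2)$.

**Part (b).** By (10), $K_{T,i}\le\rho\alpha_{i-1}(1-\Lambda_{i-1}/\Lambda_T)$ for $1\le i\le T$. Exchanging sums,

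$$U_T\le\rho\eta e_0+\rho\sum_{j=1}^T\frac{\Lambda_j-\Lambda_{j-1}}{\Lambda_T}\Psi_j.$$

Let $Y_T=\sum_{j=1}^T(\Lambda_j-\Lambda_{j-1})\|U_j\|/\Lambda_T$. Then (9) gives $\|U_T\|\le\rho\eta R_0+\gamma\rho Y_T$. Substituting this into the identity $(T+\nu-1)Y_T=TY_{T-1}+(\nu-1)\|U_T\|$ yields

$$(T+p-2)Y_T\le TY_{T-1}+(\nu+1)\eta R_0.$$

We have $Y_1\le\eta R_0$, and $\prod_{j<l\le T}l/(l+p-2)=O((T/j)^{2-p})$ for $j\ge1$. Unrolling the recursion,

$$Y_T=O\Big(\eta R_0\sum_{j\le T}\frac1j\,(T/j)^{2-p}\Big).$$

This is $O(\eta R_0T^{2-p})$ for $p<2$, and $O(\eta R_0\log(1+T))$ for $p=2$. Conclude with $\|e_T\|\le\|U_T\|/S_T$. ∎

### B.3 Proof of Theorem 5.1(a)

Here $\gamma\rho\ge1$. Consider finite chains in which state $0$ is absorbing with reward $1$, and each state $j\ge1$ has two actions:

- *continue* earns $1$ and moves to $j-1$;
- *exit* earns $1-g_j$, where $g_j\in(0,1]$, and moves to $0$.

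Then $V^*\equiv H$. The logit of exit relative to continue is $\gamma U_t(j-1)-g_jS_t$. With $\varsigma(y)=1/(1+e^{-y})$, it follows that

$$e_t(j)\ge g_j\,\varsigma\big(\gamma U_t(j-1)-g_jS_t\big).\tag{11}$$

As $t$ grows, $U_t(j)$ increases to $\sum_iw_ie_i(j)$. Let $J^*$ be the supremum of $\gamma\sum_iw_ie_i(j)$ over all chains and states. We claim that $J^*=\infty$.

Take $J<J^*$. Some chain has $\gamma U_t\ge J$ at its last state for all large $t$. Append a state with gap $g$, which leaves the earlier states unaffected. By (11), for every sufficiently large $t_1$, the new state satisfies

$$\sum_{t\ge t_1}\alpha_te_t\ge\int_{gS_{t_1}}^\infty\varsigma(J-y)\,dy\ \xrightarrow[g\to0]{}\ \log(1+e^J).$$

Since $w_t/\alpha_t\to\rho$, we get $J^*\ge\gamma\rho\log(1+e^J)$. If $J^*$ were finite, letting $J\uparrow J^*$ would give $J^*\ge\log(1+e^{J^*})>J^*$. This proves the claim.

Now fix any $J>0$ and a chain as above. For large $T$, append a state with gap $J/S_T$. By (11), its error at time $T$ is at least $J/(2S_T)$. Since $S_T=\Theta(T^2)$ and $J$ is arbitrary, the result follows. ∎

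### B.4 Proof of Theorem 5.1(b)

We build an MDP in which state $j$ passes through slowly improving suboptimal actions and becomes optimal exactly at time $j$.

**Step 1: the greedy limit.** Normalize $K,S,\alpha$ to step size $1$. Our MDPs have $V^*\equiv H$. Given offsets $\xi(j,a)$, define the *cost* of an action at time $t$ as

$$\xi(j,a)+\sum_iK_{t,i}\big(H-Q_i(j,a)\big).$$

Consider the process that always picks the cheapest action. Suppose this action is unique at all nonabsorbing states up to time $T$. By induction on $t$, the run of (2) from $f_0=-\eta\xi$ converges to this process as $\eta\to\infty$. Moreover, $\limsup R_0\le H+2\|\xi\|$. It therefore suffices to make the greedy process slow, with offsets bounded independently of $T$.

**Step 2: the weights.** Put $m(t,i)=K_{t,i}/S_t$ and $\phi(y)=2\rho(y-y^\nu)$. By (10), $t\,m(t,i)-\phi(i/t)\to0$ uniformly in $i<t$ as $t\to\infty$. Direct integration gives

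$$\int_0^1\phi=1,\qquad\int_0^1\phi(y)\log\frac1y\,dy=\frac12+\frac1{\nu+1}.$$

Also, $m(t,i)$ is strictly decreasing in $t$ for $t\ge3(i+1)$. Indeed, in that range $\Lambda_t/\Lambda_i\ge1+(\nu-1)\log\frac{t+1}{i+1}\ge\nu$. Hence (10) gives $K_{t+1,i}/K_{t,i}\le1+1/(t+\nu)<S_{t+1}/S_t$.

Choose an integer $L$ such that $q=2\rho/L^2$ satisfies $q\sim(1+\varepsilon/2)p$ as $\gamma\to1$. Asymptotic notation below refers to this limit and is uniform in all indices. Choose $k_0=k_0(\gamma)$ so large that $1/k_0$, the approximation error above, and the Riemann-sum errors below are $o(q)$ at all times $t\ge k_0$.

**Step 3: the gaps.** Let $\sigma(t)=\lfloor t/L\rfloor$ and $t_0=2Lk_0$. Let $m_k^*$ be the mean of $m(L(k+1)-1,k)$ and $m(L(k+1),k)$, so that $m_k^*=(1+o(1))q/k$ for $k\ge k_0$. Define recursively

$$G_{k_0}=\tfrac12,\qquad G_{k+1}=G_k-\gamma m_k^*g_k,\qquad g_t=\begin{cases}\frac12(1+1/L),&t<t_0,\\ G_{\sigma(t)},&t\ge t_0.\end{cases}$$

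Suppose $0<g_i\le2G_i$ for $k_0\le i<k$. Then $0<1-G_{i+1}/G_i\le3q/i$ for these $i$. Now $g_k$ equals $G_l$ or $(1+1/L)G_l$ for some $l\in[k/(2L),k]$. Hence

$$1\le g_k/G_k\le(1+1/L)(2L)^{4q}=1+o(1).$$

This closes the induction and shows that

$$G_k/G_l=(l/k)^{(1+o(1))q},\qquad k_0\le k\le l.\tag{12}$$

For $t\ge t_0/2$ and $\sigma(t)\le i<t$, we have

$$g_i/G_{\sigma(t)}\ge1+(1-o(1))q\log(t/i)-o(q).$$

For $i\ge t_0$ this follows from (12), and for $i<t_0$ from $q\log(2L)=o(1/L)$. Since $\int_0^{1/L}\phi=q/2+o(q)$ and $1-\gamma=p/(\nu+1)$,

$$\gamma\sum_{i=\sigma(t)}^{t-1}m(t,i)\frac{g_i}{G_{\sigma(t)}}\ge\gamma\Big(1+\frac q{\nu+1}-o(q)\Big)>1.\tag{13}$$

**Step 4: the MDP.** For large $T$, take states $0,\dots,T+1$, with state $0$ absorbing with reward $1$. Every state $j\ge1$ has the following actions:

- *start* earns $1-g_0$, moves to $0$, and has an offset $-I_0$ chosen below;
- action $k$, for $k_0\le k\le T$, earns $1-G_k$, moves to state $k$, and has offset $0$;
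- *optimal* earns $1$ and moves to states below $j$, as specified in Step 6.

We will show that at time $t$, states $j\le t$ choose optimal, while states $j>t$ choose start if $t<t_0$ and action $\sigma(t)$ otherwise. These choices give $e_t(j)=g_t\mathbf 1_{t<j}$. Costs depend only on earlier times, so by induction we may compute them from this formula.

**Step 5: the suboptimal actions.** Action $k$ has cost

$$u_t^k=G_kS_t+\gamma\sum_{i<k}K_{t,i}g_i,\qquad\text{so}\qquad u_t^{k+1}-u_t^k=\gamma g_kS_t\big(m(t,k)-m_k^*\big).$$

For $t\ge t_0/2$, the unique minimizer over all $k\ge k_0$ is $\sigma(t)$. There are three ranges to check.

- For $k\le t/4$, Step 2 shows that the difference is negative when $k<\sigma(t)$ and positive otherwise.
- For $t/4<k<t$, (12) gives $G_k=(1-o(1))G_{\sigma(t)}$. Thus $u_t^k-u_t^{\sigma(t)}\ge S_tG_{\sigma(t)}\big(\int_0^{1/4}\phi-o(1)\big)>0$.
- For $k\ge t$, (13) gives $u_t^k>u_t^{\sigma(t)}$.

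Write $\psi_t=\inf_ku_t^k$. By Step 2, $\psi_t/S_t$ decreases for $t\ge t_0/2$. On $[t_0/2,t_0]$ it equals $\frac12+O(q)$. Therefore $g_0S_t-\psi_t$ is positive and strictly increasing for $t\ge t_0/2$. Choose $I_0$ strictly between its values at $t_0-1$ and $t_0$, so that $I_0=(1+o(1))S_{t_0}/(2L)$.

For $t<t_0/2$ we have $\psi_t\ge\min(G_{t_0},\gamma g_0)S_t$, and hence $g_0S_t-\psi_t\le(1+o(1))S_t/(2L)<I_0$. So start, whose cost is $g_0S_t-I_0$, is the cheapest suboptimal action exactly when $t<t_0$.

**Step 6: the optimal action.** Suppose this action has offset $0$ and moves to $\lfloor\tau\rfloor$ or $\lceil\tau\rceil$ with mean $\tau\ge t_0$. Its cost is

$$v_t(\tau)=\gamma\sum_iK_{t,i}g_i\min\{1,(\tau-i)_+\}.$$

For $t<t_0$ this equals $\gamma g_0S_t$, which exceeds $g_0S_t-I_0$ because $1-\gamma=o(1/L)$. For $t_0\le t\le\tau$, (13) shows that $F_t(\tau)=v_t(\tau)-\psi_t$ is positive.

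For $t>\tau$, recursion (2) gives $v_{t+1}-v_t\le\beta_t(v_t-v_{t-1})$. With $k=\sigma(t+1)$ and $l=\sigma(t-1)$, it also gives

$$\begin{aligned}\psi_{t+1}-\psi_t&\ge u_{t+1}^k-u_t^k=\beta_t(u_t^k-u_{t-1}^k)+G_k\\&\ge\beta_t(u_t^l-u_{t-1}^l)-\alpha_{t-1}(G_l-G_k)+G_k>\beta_t(\psi_t-\psi_{t-1}).\end{aligned}$$

The last step uses $\alpha_{t-1}(G_l-G_k)=O(Lq)G_k<G_k$. Thus $F_{t+1}-F_t<\beta_t(F_t-F_{t-1})$, and $F_t$ decreases strictly from the first time $t\ge t_0$ at which it is nonpositive.

Since $v_t(t_0)$ is bounded and $\psi_t\to\infty$, there is $t_1>t_0$, independent of $T$, with $F_t(t_0)<0$ for all $t\ge t_1$.

For a state $j>t_1$, continuity gives $\tau\in(t_0,j-1)$ with $F_{j-1}(\tau)=0$. After increasing $\tau$ slightly, $F_t$ is positive for $t_0\le t<j$ and negative for $j\le t\le T$, as required.

For a state $j\le t_1$, let optimal move to $0$, so that its cost equals its offset. The least suboptimal cost increases strictly with time. Choose the offset strictly between its values at times $j-1$ and $j$.

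All offsets are bounded independently of $T$. By (12), $e_T(T+1)=g_T\ge cT^{-(1+o(1))q}$ with $c>0$ independent of $T$. For $\gamma$ close to $1$, this exponent is smaller than $(1+\varepsilon)p$. ∎

### B.5 Proof of Theorem 5.2

**Part (a).** By (5), the $a_j$ are bounded, so $c(x)(1-\sum_ja_jx^j)=c_0$ on the open unit disc. Letting $x\uparrow1$ shows that $\sum_ja_j<1$. Thus $M/N$ has summable coefficients. By coprimality, $1/N=A\,M/N+A'$ for some polynomials $A,A'$, so $1/N$ has summable coefficients too.

In terms of generating functions, an initial history adds a polynomial $\iota(x)$ to the right side of (4). The run therefore coincides with a run from rest whose critic errors are the coefficients of $\iota/(\eta N)$. These tend to zero. Since $K_{T,i}=\eta k_{T-i}$ is bounded and $S_T\to\infty$, Theorem 4.1(b) applies.

**Part (b).** First take $\eta=1$ and allow arbitrary real rewards. The *response* to a scalar input $z$ is a sequence $y$ with $y_{t+1}-y_t=\sum_{j\ge0}c_jz_{t-j}$. It is defined up to an additive constant.

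**Step 1: a response that peaks at a positive input.** Some $b_{\tau,i}$ is negative. Prescribe $y_\tau=0$, $y_i=-1$, and $y_t=-\epsilon$ for all other $0\le t\le\tau+1$. This determines $z_0,\dots,z_\tau$, and (1) gives

$$c_0z_\tau=|b_{\tau,i}|-O(\epsilon)>0$$

for small $\epsilon$. Rescale so that $z_\tau=1$. Take $z_{\tau+1}$ sufficiently negative and all later inputs zero. Since the $k_j$ are bounded above and bounded away from zero,

$$Z:=-\sum_tz_t>0,\qquad y_\tau>\sup_{t\ge0,\ t\ne\tau}y_t.\tag{14}$$

Let $C_1=\sum_t|z_t|$. The input $-\mathbf 1_{t=0}$ also satisfies (14), with $\tau=0$.

**Step 2: periodization.** For either input, extend $\tilde z_t=z_t+Z/n$, $0\le t<n$, periodically. It has zero mean, so its response $\tilde y$ is periodic. Normalize $\tilde y_0=y_0$. Because $c_j$ decays geometrically, there is $\theta<1$ such that, for $0\le t<n$,

$$\tilde y_t=y_t+c(1)Zt/n+O(\theta^n),\qquad y_t=y_0-c(1)Z+O(\theta^t).$$

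For large $n$, the unique maximum of $\tilde y$ over a period is at $\tau$. For $t\le\sqrt n$ this follows from (14). For $\sqrt n<t<n$, it follows from

$$\tilde y_t\le y_0-c(1)Z/n+O(\theta^{\sqrt n})<\tilde y_0.$$

Fix such an $n>2C_1$. Let $A^\tau$ and $B^\tau$ be the cyclic shifts of the two periodic inputs whose responses peak at $\tau$. Then $A^\tau_\tau\ge1$ and $B_t^\tau=1/n-\mathbf 1_{t=\tau}$.

**Step 3: a single state.** Let $E$ be the space of zero-sum vectors in $\mathbb R^n$, and write $\lambda\cdot z$ for the inner product over time. Fix a Euclidean unit vector $\lambda\in E$. We have

$$\sum_\tau|\lambda\cdot A^\tau|\le C_1\|\lambda\|_1=2C_1\sum_\tau(\lambda_\tau)_+.$$

So some $\tau$ has $\lambda_\tau>0$ and $\lambda\cdot A^\tau\le2C_1\lambda_\tau$. Choose also $\tau'$ with $\lambda_{\tau'}<0$. Give three actions the inputs

$$z^0=0,\qquad z^1=LA^\tau,\qquad z^2=L\,\frac{2C_1\lambda_\tau}{|\lambda_{\tau'}|}B^{\tau'}.$$

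Then $\lambda\cdot z^a\le2LC_1\lambda_\tau$ for every $a$.

Choose the additive constants of the responses proportional to $L$, as follows. The response $y^0$ is zero. The response $y^1$ is positive at $\tau$ and negative elsewhere, and $y^2$ is positive at $\tau'$ and negative elsewhere. Put $\pi_t=\nabla h^*(y_t^0,y_t^1,y_t^2)$ and $\bar z_t=\sum_a\pi_t(a)z_t^a$.

Since $h$ is bounded, $\pi_t$ concentrates on the largest response as $L\to\infty$. Hence

$$\lim_{L\to\infty}\frac{\lambda\cdot\bar z}{L}\ge\lambda_\tau+2C_1\lambda_\tau(1-1/n)>2C_1\lambda_\tau.$$

For large $L$, the vectors $\zeta^a=z^a-\bar z$ therefore satisfy

$$\lambda\cdot\zeta^a<0\ \text{ for all }a,\qquad\sum_a\pi_t(a)\zeta_t^a=0\ \text{ for all }t.\tag{15}$$

**Step 4: assembling the MDP.** The strict inequalities in (15) persist near $\lambda$. By compactness, finitely many such constructions serve all unit vectors of $E$. So there are uniform constants $\mu,C_2>0$ with $\lambda\cdot\zeta^a\le-\mu$ and $\|\zeta^a\|_2\le C_2$.

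Let $\Pi$ be the orthogonal projection onto $E$. For $R$ large, there is $\gamma_0\in(0,1)$ such that

$$\|R\lambda+\Pi\zeta^a\|_2^2\le R^2-2R\mu+C_2^2\le\gamma_0^4R^2.$$

As states, take finitely many unit vectors of $E$ whose convex hull contains the ball of radius $\gamma_0$. We can then choose transition probabilities with

$$R\lambda+\Pi\zeta^a=\gamma_0\sum_{\lambda'}P(\lambda'\mid\lambda,a)\,R\lambda'.$$

Let the reward $r(\lambda,a)$ be the mean of $\zeta^a$ over a period, and let the discount be $\gamma_0$. The function $V_t(\lambda)=R\lambda_t$ satisfies

$$r(\lambda,a)+\gamma_0(PV_t)(\lambda,a)=V_t(\lambda)+\zeta_t^a.$$

By (15), $V_t$ is the value of $\pi_t$. Moreover, $Q_t(\lambda,a)$ differs from $z_t^a$ by an action-independent term. By linearity, the rule started from the history $f_t(\lambda,a)=y_t^a$, $t\le0$, reproduces the policies $\pi_t$ forever. Their values are periodic and nonconstant.

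**Step 5: normalization.** Add a constant to the rewards so that they lie in $[0,r_{\max}]$. Let $\gamma\ge(1+\gamma_0)/2$ and $\eta\ge2r_{\max}(1-\gamma)/(1-\gamma_0)$. Add two absorbing states, with rewards $1$ and $0$. Give each original pair $(\lambda,a)$ reward $0$ and the following transitions:

- follow $P$ with probability $\gamma_0/\gamma$;
- enter the rewarding state with probability $r(\lambda,a)(1-\gamma)/(\gamma\eta)$;
- otherwise enter the other absorbing state.

The bounds on $\gamma$ and $\eta$ make these valid probabilities. At discount $\gamma$, the new action values equal the old ones divided by $\eta$. The same periodic run therefore occurs with step size $\eta$. ∎

### B.6 Proof of Theorem 5.3

The idea is to correct the value increments by a quadratic term, whose Jensen gap pays for the extrapolation.

Let $u_t=V_t-V_{t-1}$, so that $\|u_t\|\le H$. Define

$$n_0=0,\qquad n_{t+1}=u_{t+1}+\tfrac12n_t-4\eta(u_t^2+n_t^2).$$

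Since $\eta H\le1/200$, induction gives $\|n_t\|\le4H$. Define the residuals

$$g_t=(I-\gamma P_{\pi_t})u_t=\langle Q_{t-1},\pi_t-\pi_{t-1}\rangle,\qquad\ell_t=(I-\gamma P_{\pi_t})n_t.$$

**One step.** Fix a state and a time, and put $G=Q_t+\gamma Pu_t$, whose entries lie in $[-H,2H]$. For $\theta\in[0,1]$, let $\pi^\theta\propto\pi_te^{\theta\eta G}$. Define the positive semidefinite form

$$[X,Y]=\int_0^1\operatorname{Cov}_{\pi^\theta}(X,Y)\,d\theta.$$

Then $\langle X,\pi_{t+1}-\pi_t\rangle=\eta[X,G]$. Since $\pi^\theta\le e^{3\eta H}\pi_{t+1}\le2\pi_{t+1}$, we also have $[X,X]\le2\operatorname{Var}_{\pi_{t+1}}X$.

For any $v$ and $X=\gamma Pv$, Jensen's inequality gives $\gamma P_{\pi_{t+1}}v^2\ge\langle\pi_{t+1},X^2\rangle$. Splitting the right side into variance and squared mean,

$$\gamma P_{\pi_{t+1}}v^2-v^2\ge\tfrac12[X,X]-2\|v\|\big(|(I-\gamma P_{\pi_t})v|+\eta|[X,G]|\big).\tag{16}$$

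Let $a,b,d$ be the seminorms of $G,\gamma Pu_t,\gamma Pn_t$ under this form. Note that $g_{t+1}=\eta[G-\gamma Pu_t,G]$. Apply $I-\gamma P_{\pi_{t+1}}$ to the definition of $n_{t+1}$, and use (16) and Cauchy–Schwarz:

$$\ell_{t+1}\ge\eta\big(a^2-1.04ab-0.66ad+2b^2+2d^2\big)+\tfrac12\ell_t-0.16|\ell_t|-0.04|g_t|.$$

Set $J_{t+1}=\eta(a^2+b^2)$ and $J_0=H$. The first term on the right is at least $J_{t+1}/2$, and $|g_t|\le1.5J_t$ for all $t$.

**Summability.** We claim that $\ell_t\ge J_t/2-\epsilon_t$, where $\epsilon_t=\frac H2(2/3)^t$. This holds at $t=0$. If it holds at $t$, the last three terms above sum to at least

$$0.17J_t-0.66\epsilon_t-0.06J_t\ge-\epsilon_{t+1},$$

which proves the claim. Applying $(I-\gamma P_{\pi_t})^{-1}$ gives $n_t\ge J_t/2-H\epsilon_t$.

Summing $n_{t+1}\le u_{t+1}+n_t/2$ gives $\sum_{t=1}^Tn_t\le2H-n_T\le6H$. Hence

$$\sum_{t\ge0}J_t\le13H+2H^2\le15H^2.$$

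**Regret.** By (6),

$$x_{t+1}-x_t\le\eta\langle\pi_{t+1},G\rangle=\eta(V_t+u_t-g_t+\eta a^2)\le\eta(V_t+u_t+1.5J_t+J_{t+1}),$$

and

$$x_T-x_0\ge\eta\sum_{t<T}\mathcal T_{\pi^*}(V_t+u_t)-D_0.$$

Together these give

$$(I-\gamma P_{\pi^*})\sum_{t<T}(e_t-u_t)\le D_0/\eta+38H^2.$$

Since $\sum_{t<T}u_t\le H$, we conclude that $\sum_{t<T}e_t\le HD_0/\eta+39H^3$ for every $T$. ∎
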